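# On the Sample Complexity of Learning Anisotropy in Gaussian Random Field Models: A Linear Equation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anisotropic Gaussian Random Field (GRF) on $\mathbb R^d$ has $q=d$ length scales, or $q=d(d+1)/2$ parameters if its axes are unknown. These are usually fitted to a single realization by nonconvex likelihood maximization. We determine how well they can be estimated when $d$ is large. For $n$ random locations, with $n$ polynomial in $d$, the minimax risk is of order $\min\{1,(q/n)d^{\tau}\}$, where $\tau$ is the distance from $\log n/\log d$ to the nearest integer. Hence consistency is possible exactly when $n\gg d^{3/2}$ for length scales, and exactly when $n\gg d^{5/2}$ for unknown axes. A two-stage procedure attains this rate by solving one linear system, without knowing the covariance family or the nugget. The lower bound holds for noise-free data, for Latin hypercubes and, up to logarithms, for every maximin design. A clustered design lowers both thresholds by a factor $\sqrt d$.

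***Keywords—*** Anisotropy, Automatic Relevance Determination, Minimax Rates, Kernel Methods, Design of Computer Experiments.

## 1 Introduction

GRFs with a separate length scale for each input are the standard surrogate in computer experiments and Bayesian optimization. Tajbakhsh, Aybat and del Castillo [1] singled out this case as the hardest for maximum likelihood (ML), because the nonconvex problem grows with the dimension $d$. Their Sparse Precision matrix Selection (SPS) method combines a convex first stage with a least-squares second stage, and in their experiments it overtakes multistart ML as $d$ increases. Their guarantees, however, require many independent realizations and do not quantify the role of $d$.

Two questions remain. How many observations of *one* realization are needed to learn the anisotropy? Can that number be reached without nonconvex optimization?

We answer both questions. For random locations, the minimax risk is of order

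$$\min\Big\{1,\ \frac qn\,d^{\tau}\Big\},\qquad \tau\triangleq\operatorname{dist}\Big(\frac{\log n}{\log d},\,\mathbb Z\Big)\in\big[0,\tfrac12\big]. \tag{1}$$

The parametric rate $q/n$ is therefore reached only when $n$ is comparable to an integer power of $d$. In between, the risk first stays flat and then falls like $n^{-2}$:

| range of $n$ | length scales | unknown axes |
|---|---|---|
| $[d,\ d^{3/2}]$ | $1$ | $1$ |
| $[d^{3/2},\ d^2]$ | $d^3/n^2$ | $1$ |
| $[d^2,\ d^{5/2}]$ | $1/d$ | $1$ |
| $[d^{5/2},\ d^3]$ | $d^4/n^2$ | $d^5/n^2$ |
| $[d^3,\ d^{7/2}]$ | $1/d^2$ | $1/d$ |

The upper bound (Theorem 4.1) is attained by a method that we call the Linear Anisotropy Equation (LAE). The lower bound (Theorem 4.2) covers every estimator, including SPS and global ML with a known covariance family. The penalty $d^\tau$ comes from spreading the locations out, and Theorem 5.1 removes it from the consistency thresholds by a change of design.

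### Preliminaries

We observe $y_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$. The errors are independent $\mathcal N(0,\theta_0)$ with $\theta_0\ge0$, and $f$ is a zero-mean GRF with covariance $c(x-x')$, where

$$c(u)=\varphi\Big(\frac{u^\top Mu}{2d}\Big),\qquad \varphi(t)=\int_{[0,\infty)}e^{-st}\,\mu(ds). \tag{2}$$

Here $\mu$ is a finite measure with $\mu((0,\infty))>0$. This includes the squared exponential, rational quadratic, powered exponential and all Matérn families. Put $\sigma^2\triangleq\varphi(0)+\theta_0$ and $\gamma_k(t)\triangleq(-1)^k\varphi^{(k)}(t)$. Each $\gamma_k$ is positive and strictly decreasing on $(0,\infty)$.

Let $\mathcal L$ be the space of either diagonal or symmetric $d\times d$ matrices, and let $q\triangleq\dim\mathcal L$. For fixed $\kappa\ge2$, the parameter set is

$$\Theta\triangleq\{M\in\mathcal L:\ 0\preceq M\preceq\kappa I,\ \operatorname{Tr}M=d\},$$

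and the risk of $\hat M$ is $\mathbb E\|\hat M-M\|_F^2/d$. The trace constraint is a normalization, since a constant factor in $M$ can be moved into $\varphi$. The factor $1/d$ in (2) keeps the correlation of two typical locations away from 0 and 1. It is the scaling recommended for high-dimensional problems in [2].

In a *random design*, all coordinates of all locations are independent draws from a known law $\nu$, independently of $f$ and the errors. We assume that $\nu$ has mean 0, variance 1, infinite support and finite moments of every order. Uniform sampling from a cube, as in [1], and Gaussian sampling are examples.

Throughout, $d\le n\le d^P$ for a fixed integer $P\ge3$, and $d$ is sufficiently large. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $P,\kappa,\varphi,\theta_0,\nu$. We write $n\gg a$ for $n/a\to\infty$. Let $p\ge1$ be an integer nearest to $\log n/\log d$, and put

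$$v\triangleq d^\tau/n=\max\{d^{-p},\ d^p/n^2\}.$$

We identify a tensor $S$ of order $2t$ with a $d^t\times d^t$ matrix and write $S[A_1,\dots,A_j]\triangleq\langle S,A_1\otimes\cdots\otimes A_j\otimes I^{\otimes(t-j)}\rangle$. Then

$$|S[A_1,\dots,A_j]|\le d^{(t-j)/2}\|S\|_F\prod_i\|A_i\|_F. \tag{3}$$

For a random tensor, $\|S\|_{L^2}^2\triangleq\mathbb E\|S\|_F^2$. The operator norm is $\|\cdot\|_2$.

Earlier work falls into five groups.

**1)** *Fixed-dimension asymptotics* identify which covariance parameters are estimable [3, 4]. Qaqish, Banerjee and Li [5] recently found the minimax rates for the isotropic squared exponential model. These results do not let $d$ grow.

**2)** *High-dimensional length scales.* Tang, Muthyala and Paulson [6] show that small designs leave some length-scale directions unidentified or weakly informed. This is the closest work on our question. We know of no earlier minimax rate or sharp threshold for it.

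**3)** *Kernel regression with $n$ polynomial in $d$.* Prediction error drops at integer powers of $d$ [7], and relevant coordinates of a fixed function can be detected before the function can be predicted [8]. From [7] we borrow the splitting of a kernel matrix into low and high degrees, with the latter acting as a nugget.

**4)** *Moment methods.* We use sample-split estimates of quadratic functionals, in the spirit of [9, 10], and average derivatives [11, 12]. Derivative covariances were used in [13] to estimate anisotropy in low dimension without a parametric profile.

**5)** *Design.* Numerical studies [14, 15] report that regular or maximin designs [16] are poor for covariance estimation. Our results quantify this loss as a power of $d$.

Section 2 motivates the method, Section 3 defines it, and Section 4 proves (1). Section 5 treats clustered designs, and Section 6 lists open problems.

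## 2 Motivation for the proposed LAE method

The method rests on three observations.

**a) One polynomial degree carries the information.** This observation is heuristic and is not used in the proofs. The degree-$k$ part of $f$ has about $d^k$ coefficients, each with variance about $d^{-k}$ and measurement error variance about $1/n$. An entry of $M$ affects about $d^{k-1}$ of them. Degree $k$ should thus supply information $d^{k-1}\min\{1,n/d^k\}^2$ about that entry. This is largest at $k=p$, where it equals $1/(dv)$.

**b) The geometry is linear in $M$.** Whatever $\varphi$ is, $\nabla c(u)$ is parallel to $Mu$. Differentiating this relation gives linear equations for $M$ at every degree.

**c) In high dimension the covariance is almost a polynomial.** Distances concentrate, so only a Taylor polynomial of $\varphi$ matters. This lets us estimate average derivatives even if $f$ is not differentiable and the design has a boundary.

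To make c) precise, set $m\triangleq4p+4$. Let $\tilde\varphi$ be the polynomial of degree less than $3m$ whose derivatives of orders $0,\dots,m-1$ agree with those of $\varphi$ at $t=1,2,3$. Put $\tilde c(u)\triangleq\tilde\varphi(u^\top Mu/(2d))$. The points 2 and 3 are needed only in Section 5.

**Lemma 2.1.** *Let $t_0\in\{1,2,3\}$. Let $u$ have i.i.d. centered coordinates from a fixed law with variance $2t_0$ and finite moments. Uniformly over $M\in\Theta$:*

*(i) $\|c(u)-\tilde c(u)\|_{L^2}\lesssim d^{-m/2}$.*

*(ii) $\|\nabla^t\tilde c(u)\|_{L^2}\lesssim d^{-\lceil t/2\rceil/2}$ for $t\le 2p+2$.*

*(iii) $\|(-1)^p\nabla^{2p}\tilde c(u)-\gamma_p(t_0)\mathcal M\|_{L^2}\lesssim d^{-(p+1)/2}$. Here the tensor $\mathcal M$ depends only on $M$ and $p$, and satisfies $\|\mathcal M\|_F\lesssim d^{-p/2}$ and $|d\,\mathcal M[A]-\langle A,M\rangle|\lesssim\|A\|_F$.*

*Proof.* Let $r=u^\top Mu/(2d)$, which has mean $t_0$. Whittle's inequality [18] bounds each $L^j$ norm of a centered quadratic form in independent centered variables by a constant times the Frobenius norm of its matrix. Since $\|M/d\|_F\le\sqrt{\kappa/d}$, we get $\|r-t_0\|_{L^j}\lesssim d^{-1/2}$ for each fixed $j$.

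For all $r\ge0$ we have $|\varphi(r)-\tilde\varphi(r)|\lesssim|r-t_0|^m(1+r)^{2m}$. This follows from Taylor's theorem near $t_0$, and from boundedness of $\varphi$ elsewhere. This gives (i).

By the chain rule, $\nabla^t\tilde c$ is a sum over partitions of its $t$ slots into singletons and pairs. A partition with $j$ blocks contributes $\tilde\varphi^{(j)}(r)$ times a tensor product, with a factor $Mu/d$ for each singleton and $M/d$ for each pair. These factors have norms at most $\sqrt{2\kappa r/d}$ and $\sqrt{\kappa/d}$. Since $j\ge\lceil t/2\rceil$, (ii) follows.

For $t=2p$, let $\mathcal M$ be the sum of the tensor products over perfect matchings. Every other partition has $j\ge p+1$, and $(-1)^p\tilde\varphi^{(p)}(r)-\gamma_p(t_0)$ is $O(d^{-1/2})$ in $L^2$. This proves the approximation and the norm bound in (iii).

In $\mathcal M[A]$, each matching contributes a product over cycles. The cycle through $A$ gives $\operatorname{Tr}(AM^l)/d^l=O(d^{1/2-l}\|A\|_F)$. Every other cycle gives $\operatorname{Tr}(M^l)/d^l=O(d^{1-l})$. Exactly one matching has $l=1$ in all cycles, and it gives $\langle A,M\rangle/d$. The others give $O(d^{-3/2}\|A\|_F)$. ∎

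## 3 The LAE algorithm for fitting a GRF model

The first stage estimates two tensors of averaged covariance derivatives. The second stage solves a linear equation whose coefficients are contractions of these tensors.

### 3.1 STAGE-I: Estimation of derivative tensors

Let $\xi\sim\nu$. Since $\nu$ has infinite support, the $L^2(\nu)$ inner product is nondegenerate on polynomials of degree at most $6m$. Hence this space contains polynomials $h_t$ and $h_t^+$ such that, for every $g$ in the space,

$$\mathbb E[h_t(\xi)g(\xi)]=\mathbb E\,g^{(t)}(\xi),\qquad \mathbb E[h_t^+(\xi)g(\xi)]=\mathbb E[\xi g^{(t)}(\xi)].$$

They are computed from finitely many moments of $\nu$. We have $h_0=1$, and taking $g=1$ shows that all the others have mean zero.

For an index tuple $\mathbf i\in\{1,\dots,d\}^t$ in which $l$ occurs $\alpha_l$ times, define

$$F_t(x)_{\mathbf i}\triangleq\prod_lh_{\alpha_l}(x_l),\qquad F^+_t(x)_{a,\mathbf i}\triangleq h^+_{\alpha_a}(x_a)\prod_{l\ne a}h_{\alpha_l}(x_l).$$

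For $x\sim\nu^{\otimes d}$ and every polynomial $g$ of degree at most $6m$, checking on monomials gives

$$\mathbb E[F_t(x)g(x)]=\mathbb E\nabla^tg(x),\qquad \mathbb E[F_t^+(x)g(x)]=\mathbb E[x\otimes\nabla^tg(x)]. \tag{4}$$

We use the three maps $F_p$, $F_{p+1}$ and $F_p^+$, regarded as vectors. Two entries of one map are orthogonal unless their tuples contain the same set of indices. Thus $Q_F\triangleq\mathbb E[FF^\top]$ has boundedly many nonzero entries in each row, and all of them are bounded. Hence

$$\|Q_F\|_2\lesssim1. \tag{5}$$

Split the data into two halves of size $n_1=\lfloor n/2\rfloor$. Let $\bar F^{(j)}$ be the average of $y_iF(x_i)$ over half $j$. STAGE-I returns

$$\hat T\triangleq\bar F_p^{(1)}\otimes\bar F_p^{(2)},\qquad \hat T^+\triangleq-2\,\bar F_p^{+(1)}\otimes\bar F_{p+1}^{(2)}.$$

Let $u=x-x'$ for independent $x,x'\sim\nu^{\otimes d}$. The targets of these statistics are

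$$T\triangleq(-1)^p\,\mathbb E\nabla^{2p}\tilde c(u),\qquad T^+\triangleq(-1)^p\,\mathbb E[u\otimes\nabla^{2p+1}\tilde c(u)].$$

### 3.2 STAGE-II: Estimation of the anisotropy matrix

Define $\gamma\triangleq T[I]$. Define $V\in\mathcal L$ and a linear map $R:\mathcal L\to\mathcal L$ by requiring, for all $A,B\in\mathcal L$,

$$\begin{aligned}\langle A,V\rangle&=d\,T[A],\\ \langle A,R(B)\rangle&=T^+[B,A]-T^+[BA]+2(p-1)\big(T[A,B]-T[AB]\big).\end{aligned} \tag{6}$$

The last term is absent when $p=1$. Let $\hat\gamma,\hat V,\hat R$ be the same expressions in $\hat T,\hat T^+$.

**Theorem 3.1.** *For every profile $\varphi$ and every $M\in\Theta$, we have $\gamma M-R(M)=V$.*

The proof is in the Appendix. The complete method is as follows.

> **Algorithm LAE**
> 1. Compute $\hat T,\hat T^+$ in factored form, and from them $\hat\gamma,\hat V,\hat R$.
> 2. If $\hat\gamma\le0$, return $I$.
> 3. If $\|\hat R\|_2\le\hat\gamma/2$, solve $\hat\gamma\check M-\hat R(\check M)=\hat V$. Otherwise set $\check M=\hat V/\hat\gamma$.
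> 4. Return the Frobenius projection $\hat M$ of $\check M$ onto the convex set $\Theta$.

The algorithm uses neither $\varphi$ nor $\theta_0$. Each tensor factor has at most $d^{p+1}\le nd^{3/2}$ entries, and the linear system is $q\times q$. The operation count is therefore polynomial in $n$ and $d$, with exponents that do not depend on $P$.

## 4 Statistical analysis of the LAE estimator

### 4.1 Learning the derivative tensors

For each of the three maps, put

$$K_F\triangleq\mathbb E[F(x)F(x')^\top c(x-x')],\qquad \Sigma_F\triangleq K_F+\sigma^2Q_F/n_1.$$

**Lemma 4.1.** *For any two of the maps $F,G$ and any matrix $H$ of matching size,*

$$\operatorname{Var}\big(\bar F^{(1)\top}H\bar G^{(2)}\big)\le3\operatorname{Tr}(H^\top\Sigma_FH\Sigma_G). \tag{7}$$

*If $\sum_jH_jH_j^\top\preceq\lambda I$ and $\sum_jH_j^\top H_j\preceq\lambda I$, then the corresponding variances sum to at most $3\lambda\|\Sigma_F\|_F\|\Sigma_G\|_F$.*

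*Proof.* Take a measurable version of $f$ and let $a_F=\int fF\,d\nu^{\otimes d}$. This is a centered Gaussian vector with covariance $K_F$. Write $\bar F^{(1)}=a_F+e$ and $\bar G^{(2)}=a_G+e'$. Given $f$, the errors $e$ and $e'$ are independent and centered. Hence the four terms in

$$a_F^\top Ha_G+e^\top Ha_G+a_F^\top He'+e^\top He'$$

are uncorrelated. By Wick's formula and Cauchy–Schwarz, the first has variance at most $2\operatorname{Tr}(H^\top K_FHK_G)$.

Centered jointly Gaussian variables satisfy $\mathbb E[Z_1^2Z_2^2]\le3\,\mathbb EZ_1^2\,\mathbb EZ_2^2$. Let $(x,y)$ and $(x',y')$ be observations from the two halves. Conditioning on the locations gives

$$\mathbb E(e^\top Ha_G)^2\le\frac1{n_1}\mathbb E\big[y^2(F(x)^\top Ha_G)^2\big]\le\frac{3\sigma^2}{n_1}\operatorname{Tr}(H^\top Q_FHK_G),$$

$$\mathbb E(e^\top He')^2\le\frac1{n_1^2}\mathbb E\big[y^2y'^2(F(x)^\top HG(x'))^2\big]\le\frac{3\sigma^4}{n_1^2}\operatorname{Tr}(H^\top Q_FHQ_G).$$

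The third term is treated like the second. Adding the four bounds gives (7). The last claim follows from Cauchy–Schwarz applied to $\sum_j\langle\Sigma_FH_j,H_j\Sigma_G\rangle$. ∎

**Lemma 4.2.** *Uniformly over $M\in\Theta$, we have $\gamma=\gamma_p(1)+O(d^{-1/2})$ and $\|R\|_2\lesssim d^{-1/2}$. Moreover,*

$$\mathbb E(\hat\gamma-\gamma)^2\lesssim v,\qquad \mathbb E\|\hat V-V\|_F^2+\mathbb E\|(\hat R-R)(M)\|_F^2+\mathbb E\|\hat R-R\|_2^2\lesssim qdv.$$

*Proof.* **Population quantities.** The expansion of $\gamma$ follows from Lemma 2.1(iii) and (3). Lemma 2.1(ii) gives $\|T\|_F\lesssim d^{-p/2}$. The coordinates of $u/\sqrt2$ are orthonormal, so Bessel's inequality gives

$$\|T^+\|_F\le\sqrt2\,\|\nabla^{2p+1}\tilde c(u)\|_{L^2}\lesssim d^{-(p+1)/2}.$$

By (3), each term of $\langle A,R(B)\rangle$ is then $O(d^{-1/2}\|A\|_F\|B\|_F)$.

**Bias.** By (5), each of the three maps has $L^2$ norm $O(d^{(p+1)/2})$. By Lemma 2.1(i), replacing $c$ by $\tilde c$ in $\mathbb E[F(x)\otimes G(x')c(u)]$ therefore changes it by $O(d^{p+1-m/2})=O(d^{-p-1})$ in Frobenius norm.

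After this replacement we may apply (4) in $x$ and in $x'$. Since $\nabla^{2p+1}\tilde c$ is odd, exchanging $x$ and $x'$ shows that $\mathbb E[u\otimes\nabla^{2p+1}\tilde c]=2\,\mathbb E[x\otimes\nabla^{2p+1}\tilde c]$. Thus

$$\|\mathbb E\hat T-T\|_F+\|\mathbb E\hat T^+-T^+\|_F\lesssim d^{-p-1}.$$

By (3), the squared biases of $\hat\gamma$, $\hat V$, $\hat R(M)$ and $\hat R$ are all $O(d^{-p-1})=O(v)$ in the stated norms.

**Variance.** Up to signs, the order of slots and errors $O(d^{-p-1})$, the matrices $K_{F_p}$, $K_{F_{p+1}}$ and $K_{F_p^+}$ equal

$$\mathbb E\nabla^{2p}\tilde c,\qquad \mathbb E\nabla^{2p+2}\tilde c,\qquad \mathbb E[x\otimes x'\otimes\nabla^{2p}\tilde c].$$

Each has Frobenius norm $O(d^{-p/2})$. For the third, use Bessel's inequality with the orthonormal variables $x_ax'_b$. Together with (5), this gives

$$\|\Sigma_{F_p}\|_F^2\lesssim v,\qquad \|\Sigma_{F_{p+1}}\|_F^2+\|\Sigma_{F_p^+}\|_F^2\lesssim dv.$$

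The standard orthonormal basis of $\mathcal L$ satisfies $\sum_AA^2=(q/d)I$. We apply Lemma 4.1 to each term in the definitions, with $A$ and $B$ running over this basis.

- For $\hat\gamma$, take $\lambda=1$. The variance is $O(v)$.
- For $\hat V/d$, take $\lambda=q/d$. The total variance of $\hat V$ is $O(qdv)$.
- For $\hat R(M)$, take $\lambda=\kappa^2q/d$. The total variance is $O(qv)$.
- For all $q^2$ entries of $\hat R$, take $\lambda=(q/d)^2$. The total variance is $O(q^2v/d)=O(qdv)$.

The operator norm is at most the Frobenius norm, which completes the proof. ∎

### 4.2 Learning the anisotropy matrix

**Theorem 4.1.** *Under a random design, the LAE estimator satisfies*

$$\sup_{M\in\Theta}\ \frac1d\,\mathbb E\|\hat M-M\|_F^2\lesssim\min\Big\{1,\ \frac qn\,d^\tau\Big\}.$$

*Proof.* The squared diameter of $\Theta$ is $O(d)$, so it suffices to prove $\mathbb E\|\hat M-M\|_F^2\lesssim qdv$. By Lemma 4.2, $\gamma\gtrsim1$ and the event $\{\hat\gamma<\gamma/2\}$ has probability $O(v)$. This event contributes $O(dv)$.

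Now suppose that $\hat\gamma\ge\gamma/2$. Projection does not increase the distance to $M$, so we bound $\check M-M$. Let $Z=(\hat V-V)-(\hat\gamma-\gamma)M$, which satisfies $\mathbb E\|Z\|_F^2\lesssim qdv$.

If the test in step 3 passes, Theorem 3.1 gives

$$(\hat\gamma\,\mathrm{Id}-\hat R)(\check M-M)=Z+(\hat R-R)(M).$$

The inverse of $\hat\gamma\,\mathrm{Id}-\hat R$ has norm at most $4/\gamma$, so this case contributes $O(qdv)$.

If the test fails, then $\hat\gamma(\check M-M)=Z-R(M)$, where $\|R(M)\|_F\lesssim1$. Failure also implies $\|\hat R\|_2>\gamma/4$, and hence $\|\hat R-R\|_2>\gamma/8$. This has probability $O(qdv)$, so this case contributes $O(qdv)$ as well. ∎

#### 4.2.1 Strongly unequal length scales

For diagonal $M$, consistency does not require bounded $\kappa$. For instance, all the variation may lie in $d^\varepsilon$ of the inputs.

**Corollary 4.1.** *Let $\mathcal L$ be the diagonal matrices, fix $\varepsilon\in(0,1)$, and let $\kappa=d^{1-\varepsilon}$. Under a random design, compute $\check M=\hat V/\hat\gamma$ with $p=2$ and $m=\lceil12/\varepsilon\rceil$. If $n\gg d^{3/2}$, then $d^{-1}\sum_a|\check M_{aa}-M_{aa}|\to0$ in probability, uniformly over $\Theta$.*

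*Proof.* Here constants depend on $\varepsilon$ instead of $\kappa$. Put $\omega=d^{-\varepsilon/2}$ and $\lambda_a=M_{aa}/d\le\omega^2$. In the proof of Lemma 2.1, $r$ now concentrates at rate $\omega$. Replacing $c$ by $\tilde c$ therefore changes $K_{F_2}$ by $O(d^3\omega^m)=O(d^{-3})$.

The chain rule expresses the matrix $\partial_a^2\nabla^2\tilde c$ as $\lambda_a\tilde\varphi''(r)M/d$ plus further terms. Each further term contains either $\lambda_a^2$ or $\lambda_a(Mu/d)^{\otimes2}$, and has expected trace norm $O(\lambda_a\omega^2)$. Taking the trace for the mean, and using (7) with $H=e_ae_a^\top\otimes I$ for the variance, we obtain

$$\mathbb E\hat V_{aa}/d=\lambda_a\big(\gamma_2(1)+O(\omega)\big)+O(d^{-5/2}),\qquad \operatorname{Var}(\hat V_{aa}/d)\lesssim\lambda_a^2\omega^2+d/n^2+d^{-6}.$$

Since $\sum_a\lambda_a=1$, it follows that $\mathbb E\sum_a|\hat V_{aa}/d-\gamma_2(1)\lambda_a|\lesssim\omega+d^{3/2}/n$. The claim follows because $\hat\gamma=\operatorname{Tr}\hat V/d$. ∎

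### 4.3 Tightness of the bound

The lower bound holds for each design in a deterministic class. Put $\eta\triangleq d^{-1/5}$ and fix $b\ge1$. Constants in this section may also depend on $b$.

**Definition 4.1.** A design is *spread* if, for all $i$ and all $j\ne i$,

$$\big|\|x_i\|^2/d-1\big|\le\eta,\qquad x_i^\top x_j/d\le\eta,\qquad \sum_lx_{il}^4\le bd.$$

Fix a spread design. Call $M=I+H\in\Theta$ *admissible* if

$$\Lambda(H)\triangleq\max\Big\{2\|H\|_2,\ \max_{i,j}\frac{|x_i^\top Hx_j|}{d\eta}\Big\}\le1.$$

For such $M$, put $z_i=M^{1/2}x_i/\sqrt d$, $g_{ij}=z_i^\top z_j$, $r_i=g_{ii}$ and $\bar r_{ij}=(r_i+r_j)/2$. Then $|r_i-1|\le2\eta$, and $g_{ij}\le2\eta$ for $i\ne j$.

We have $c(x_i-x_j)=\varphi(\bar r_{ij}-g_{ij})$. Expanding $e^{sg_{ij}}$ in (2) shows that the covariance matrix of the data is

$$C=\theta_0I+\sum_{k\ge0}\frac{K^{(k)}}{k!},\qquad K^{(k)}_{ij}\triangleq\gamma_k(\bar r_{ij})\,g_{ij}^k. \tag{8}$$

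The series converges absolutely because $|g_{ij}|\le\bar r_{ij}$. Each $K^{(k)}$ is the Gram matrix of the vectors

$$\phi_i\triangleq a_i\otimes z_i^{\otimes k},\qquad a_i(s)\triangleq s^{k/2}e^{-sr_i/2}\in L^2(\mu). \tag{9}$$

In particular, $0\preceq K^{(k)}\preceq k!\,C$.

**Lemma 4.3.** *For admissible $M$, we have $\lambda_{\min}(C)\gtrsim1$, even if $\theta_0=0$.*

*Proof.* Let $G=[g_{ij}]$, and let $\Gamma$ be the Gram matrix of the unit vectors $z_i/\|z_i\|$. The off-diagonal entries of $\Gamma$ are at most $3\eta$. Fix an odd $k>5P$, and write the entrywise power as $\Gamma^{\circ k}=I+\Gamma_+-\Gamma_-$, where $\Gamma_\pm$ are the positive and negative off-diagonal parts.

We have $\|\Gamma_+\|_2\le n(3\eta)^k\le1/8$. Since $\Gamma^{\circ k}\succeq0$, it follows that $\Gamma_-\preceq\frac98I$. As $\Gamma_-$ has nonnegative entries, the Perron–Frobenius theorem gives $\|\Gamma_-\|_2\le9/8$.

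The matrix $\Gamma^{\circ k}+\Gamma^{\circ k}\circ G$ has diagonal entries $1+r_i\ge15/8$. Its off-diagonal entries $\Gamma_{ij}^k(1+g_{ij})$ are bounded in absolute value by those of $\Gamma_-+2\Gamma_+$. Hence this matrix is at least $I/2$. With $D_s=\operatorname{diag}\big((sr_i)^{k/2}e^{-sr_i/2}\big)$, we get

$$K^{(k)}+K^{(k+1)}=\int D_s\big(\Gamma^{\circ k}+s\,\Gamma^{\circ k}\circ G\big)D_s\,\mu(ds)\succeq\frac12\int\min\{1,s\}\,(s/2)^ke^{-2s}\,\mu(ds)\;I.$$

The last integral is a positive constant, and (8) completes the proof. ∎

**Lemma 4.4.** *Let $\ell\in\{1,\dots,P\}$ satisfy $n\le d^{\ell+1}$, and let $M$ be admissible. Let $J(M)$ be the Fisher information matrix for the directions in an orthonormal family $\mathcal B\subset\mathcal L$. Then*

$$\operatorname{Tr}J(M)\lesssim q\Big(d^{\ell-1}+\frac{n^2}{d^{\ell+2}}+\frac1{d^2}\sum_{i\ne j}g_{ij}^{2\ell}\Big).$$

*Proof.* A dot denotes the derivative in a direction $B\in\mathcal B$. Put $\|X\|_C\triangleq\|C^{-1/2}XC^{-1/2}\|_F$, so that $\operatorname{Tr}J=\frac12\sum_B\|\dot C\|_C^2$. Lemma 4.3 gives $\|X\|_C\lesssim\|X\|_F$.

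We have $\dot g_{ij}=x_i^\top Bx_j/d=z_i^\top Az_j$, where $A=M^{-1/2}BM^{-1/2}$ and $\|A\|_F\le2$. The projection of $x_ix_j^\top$ onto $\mathcal L$ has squared norm at most $bd$ in the diagonal case, and $O(d^2)$ in the symmetric case. Hence, for all $i$ and $j$,

$$\sum_B\dot g_{ij}^{\,2}\lesssim q/d^2. \tag{10}$$

**High degrees.** Let $K^{\rm hi}=\sum_{k>\ell}K^{(k)}/k!$. Its entries are $W(\bar r_{ij},g_{ij})$, where

$$W(r,g)=\varphi(r-g)-\sum_{k\le\ell}\gamma_k(r)g^k/k!.$$

Off the diagonal, $\bar r_{ij}\ge3/4$ and $-2\le g_{ij}\le1/4$. In this region Taylor's theorem gives $|\partial_rW|+|\partial_gW|\lesssim|g|^\ell$. On the diagonal, the first term of $W$ is the constant $\varphi(0)$, so $|\dot K^{\rm hi}_{ii}|\lesssim|\dot r_i|$. By (10),

$$\sum_B\|\dot K^{\rm hi}\|_C^2\lesssim\frac q{d^2}\Big(n+\sum_{i\ne j}g_{ij}^{2\ell}\Big).$$

**Low degrees.** Fix $k\le\ell$, and let $\Phi$ be the operator whose rows are the vectors $\phi_i$ in (9). Then $\|C^{-1/2}\Phi\|_2^2\le k!$. Differentiation gives $\dot K^{(k)}=X+X^\top+kY$, where

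$$X_{ij}=\langle\dot a_i\otimes z_i^{\otimes k},\phi_j\rangle,\qquad Y_{ij}=\langle a_i,a_j\rangle\,\dot g_{ij}\,g_{ij}^{k-1}.$$

The term $Y$ is absent for $k=0$.

Since $\|\dot a_i\|\lesssim|\dot r_i|$, we can write $X=\Psi\Phi^*$ with $\|\Psi\|_F^2\lesssim\sum_i\dot r_i^2$. Thus $\sum_B\|X\|_C^2\lesssim nq/d^2$.

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of $\{s^{k/2+j}e^{-s/2}:0\le j<2\ell\}$. Expanding $a_i$ about $r_i=1$ gives $\|(1-\Pi)a_i\|\lesssim\eta^{2\ell}$. Splitting $\langle a_i,a_j\rangle$ along $\Pi$ and $1-\Pi$ yields $Y=Y'+Y''$, with

$$Y'=\Phi\big(\Pi\otimes A\otimes I^{\otimes(k-1)}\big)\Phi^*,\qquad |Y''_{ij}|\lesssim\eta^{4\ell}|\dot g_{ij}|.$$

Therefore $\|Y'\|_C^2\lesssim\|\Pi\|_F^2\|A\|_F^2\,d^{k-1}\lesssim d^{\ell-1}$. Also, by (10), $\sum_B\|Y''\|_C^2\lesssim qn^2\eta^{8\ell}/d^2\le qn^2/d^{\ell+2}$.

Adding all contributions, and using $|\mathcal B|\le q$ and $n/d^2\le d^{\ell-1}$, proves the lemma. ∎

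**Theorem 4.2.** *There is a probability law $\varpi_0$ on $\mathcal L$, not depending on the design, with the following property. For every spread design, every $\ell$ as in Lemma 4.4, and every estimator $\hat M$, even one that knows $\varphi$ and $\theta_0$,*

$$\int_\Theta\frac1d\,\mathbb E_M\|\hat M-M\|_F^2\ \varpi_0(dM)\gtrsim\min\Big\{1,\frac q{d\,\mathcal J_\ell}\Big\},$$

*where*

$$\mathcal J_\ell\triangleq d^{\ell-1}+\frac{n^2}{d^{\ell+2}}+\frac1{d^2}\sum_{i\ne j}\Big(\frac{x_i^\top x_j}d\Big)^{2\ell}.$$

*Proof.* In the diagonal case, let $\mathcal B$ consist of the matrices $(e_{2a-1}e_{2a-1}^\top-e_{2a}e_{2a}^\top)/\sqrt2$. In the symmetric case, let it consist of $(e_ae_{a'}^\top+e_{a'}e_a^\top)/\sqrt2$ for $a<a'$. These matrices are traceless and orthonormal, and $q'\triangleq|\mathcal B|\asymp q$.

Under $\varpi_0$, let $M=I+H$ with $H=\sum_Bh_BB$. The $h_B$ are independent with density $\rho^{-1}\cos^2(\pi h/(2\rho))$ on $[-\rho,\rho]$, where $\rho=c_0\sqrt{d/q}$. We also write $\varpi_0$ for the density of $h$.

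For a small absolute constant $c_0$, we have $\|H\|_2\le1/4$ with probability at least $3/4$. This is immediate in the diagonal case. In the symmetric case it follows from the standard bound $\mathbb E\|H\|_2\lesssim\rho\sqrt d$ for independent centered entries bounded by $\rho$ [19, §4.4].

By (10) and Hoeffding's inequality, each $x_i^\top Hx_j/d$ is sub-Gaussian with variance proxy $O(1/d)$. Hence

$$\varpi_0\{\Lambda(H)\le\tfrac12\}\ge\tfrac12,\qquad \int(x_i^\top Hx_j/d)^{2\ell}\,d\varpi_0\lesssim d^{-\ell}. \tag{11}$$

Let $\chi=\min\{1,(2-2\Lambda)_+\}$, and let $\varpi$ be the probability density proportional to $\chi^2\varpi_0$. It is supported on admissible matrices, and $\varpi\le2\varpi_0$ by (11). Since $\chi$ is $O(1/\eta)$-Lipschitz in $h$,

$$\int\|\nabla\sqrt\varpi\|^2\,dh\lesssim\eta^{-2}+q'/\rho^2\lesssim q^2/d.$$

Lemma 4.4 and (11) give $\int\operatorname{Tr}J\,d\varpi\lesssim q\mathcal J_\ell$.

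We now use the multivariate van Trees inequality [20]. For a smooth nondegenerate Gaussian model and a prior whose square root is Lipschitz with compact support, it states that

$$\int\mathbb E_h\|\hat h-h\|^2\,d\varpi\ge\frac{q'^2}{\int\operatorname{Tr}J\,d\varpi+4\int\|\nabla\sqrt\varpi\|^2\,dh}.$$

(Integration by parts shows that the inner product of $\hat h-h$ with the score of the joint density has mean $q'$. Cauchy–Schwarz then gives the inequality.)

The right side is $\gtrsim q/(\mathcal J_\ell+q/d)$. Take $\hat h_B=\langle\hat M,B\rangle$, so that $\|\hat h-h\|\le\|\hat M-M\|_F$. The result follows from $\varpi\le2\varpi_0\mathbf 1_\Theta$. ∎

**Corollary 4.2 (minimax rate).** *Under a random design, for every fixed $\varphi$ and $\theta_0\ge0$,*

$$\inf_{\hat M}\sup_{M\in\Theta}\frac1d\,\mathbb E\|\hat M-M\|_F^2\asymp\min\Big\{1,\ \frac qn\,d^\tau\Big\}.$$

*This tends to zero if and only if $n\gg d^{3/2}$ in the diagonal case, and if and only if $n\gg d^{5/2}$ in the symmetric case. The lower bound also holds for a random Latin hypercube in $[-\sqrt3,\sqrt3]^d$.*

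*Proof.* In both designs, $\|x_i\|^2/d$, $x_i^\top x_j/d$ for $i\ne j$, and $\sum_lx_{il}^4/d$ are averages of $d$ independent variables with bounded moments. Their means are $1$, $O(1/n)$ and $\mathbb E\xi^4$, and their centered $L^t$ norms are $O(d^{-1/2})$ for each fixed $t$. Markov's inequality and a union bound show that the design is spread, with $b=\mathbb E\xi^4+1$, with probability tending to one.

Take $\ell=\lfloor\log n/\log d\rfloor$. Then $\mathbb E\mathcal J_\ell\lesssim\max\{d^{\ell-1},n^2/d^{\ell+2}\}=n/d^{1+\tau}$. So with probability at least $1/2$, the design is spread and $\mathcal J_\ell\lesssim n/d^{1+\tau}$. Since $\varpi_0$ does not depend on the design, we may average Theorem 4.2 over designs. This gives the lower bound, and Theorem 4.1 gives the upper bound. The thresholds are read off from the formula. ∎

Optimizing the separation of the locations gains at most logarithmic factors. The proof uses a positivity argument familiar from spherical codes [21].

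**Corollary 4.3 (maximin designs).** *Every design that maximizes the minimum pairwise distance in $[-1,1]^d$ is spread and satisfies*

$$\mathcal J_\ell\lesssim d^{\ell-1}+(\log n)^\ell\,n^2/d^{\ell+2}.$$

*On such designs, consistency requires $n\gg d^{3/2}/\sqrt{\log d}$ in the diagonal case and $n\gg d^{5/2}/\log d$ in the symmetric case.*

*Proof.* Let $\delta=2\sqrt{\log n/d}$. By Hoeffding's inequality, $n$ random vertices of the cube have all squared distances at least $2d(1-\delta)$ with positive probability. Hence the maximin design has this separation too. With $t_{ij}=x_i^\top x_j/d$ and $\beta_i=1-t_{ii}\ge0$, this reads

$$t_{ij}\le\delta-(\beta_i+\beta_j)/2\qquad(i\ne j).$$

The centroid $\bar x$ therefore satisfies $\|\bar x\|^2/d\le\delta+1/n\le2\delta$. Averaging the displayed inequality over $j$ gives

$$-\sqrt{2\delta}\le x_i^\top\bar x/d\le2\delta-\beta_i/4.$$

Thus $\beta_i\lesssim\sqrt\delta=o(\eta)$, and the design is spread with $b=1$.

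Next, $\sum_{i,j}t_{ij}^{2\ell+1}\ge0$, because entrywise powers of a Gram matrix are positive semidefinite. Since $t_{ij}\le\delta$ off the diagonal, it follows that $\sum_{i\ne j}|t_{ij}|^{2\ell+1}\le n+2n^2\delta^{2\ell+1}$. Using $t^{2\ell}\le\delta^{2\ell}+|t|^{2\ell+1}/\delta$, we obtain

$$\sum_{i\ne j}t_{ij}^{2\ell}\le3n^2\delta^{2\ell}+n\sqrt d.$$

Finally, $n/d^{3/2}$ is the geometric mean of $d^{\ell-1}$ and $n^2/d^{\ell+2}$, which gives the bound on $\mathcal J_\ell$. The thresholds follow from Theorem 4.2 with $\ell=1$ and $\ell=2$, respectively. ∎

**Remark 1.** The size of the cube does not matter. Scaling all locations by a constant changes $\varphi$ within the class (2) and leaves $M$ unchanged.

## 5 Dealing with the $\sqrt d$ penalty

We now give a nonadaptive design that is consistent as soon as $n\gg q$. In this section, $p=1$ in the diagonal case and $p=2$ in the symmetric case, so that $q\asymp d^p$. Let $\nu$ be uniform on $[-\sqrt3,\sqrt3]$.

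**Clustered design.** Let $n_B=\lfloor n/(4d^p)\rfloor$. For each block $j\le n_B$, draw a center $\zeta_j$ and $2d^p$ offsets $w_{ji}$, all independently from $\nu^{\otimes d}$. Observe the field at the locations $(w_{ji}\pm\zeta_j)/2$, which lie in the same cube.

**Estimator.** In each block, compute the STAGE-I tensor $\hat T$ with the $w_{ji}$ as locations and the differences of the paired observations as responses. Average these tensors over the blocks, and form $\hat\gamma$ and $\hat V$ from the average. Return the projection of $\hat V/\hat\gamma$ onto $\Theta$, or $I$ if $\hat\gamma\le0$.

**Theorem 5.1.** *For $4d^p\le n\le d^{p+1}$, this estimator satisfies*

$$\sup_{M\in\Theta}\frac1d\,\mathbb E\|\hat M-M\|_F^2\lesssim\frac qn.$$

*Proof.* By Remark 1 we may drop the factor $1/2$ in the locations. Condition on the centers. Let $K_{jj'}$ be the cross-covariance of the Gaussian vectors

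$$\int\big(f(w+\zeta_j)-f(w-\zeta_j)\big)F_p(w)\,\nu^{\otimes d}(dw)$$

for blocks $j$ and $j'$. It is a signed sum of four terms $\mathbb E[F_p(w)F_p(w')^\top c(u)\mid\zeta]$, where $u=w-w'\pm\zeta_j\pm\zeta_{j'}$.

For $j\ne j'$, all four vectors $u$ have $t_0=2$ in Lemma 2.1, and the four signs sum to zero. For $j=j'$, the two positive terms have $t_0=1$ and the two negative terms have $t_0=3$. Lemma 2.1 and (4) therefore give

$$\big\|K_{jj'}-\beta\mathcal M\,\mathbf 1_{j=j'}\big\|_{L^2}\lesssim d^{-(p+1)/2},\qquad \beta\triangleq2\big(\gamma_p(1)-\gamma_p(3)\big)>0. \tag{12}$$

The conditional mean of the averaged tensor is $n_B^{-1}\sum_jK_{jj}$. By (3), (12) and Lemma 2.1(iii),

$$\big\|\mathbb E[\hat V\mid\zeta]-\beta M\big\|_{L^2}\lesssim1.$$

Given $f$ and the centers, the sampling errors of different blocks are independent and centered. Each response has variance at most $4\sigma^2$. Hence the proof of Lemma 4.1 applies to the stacked block averages, with

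$$\Sigma=[K_{jj'}]+4\sigma^2d^{-p}\,I_{n_B}\otimes Q_{F_p},\qquad H_A=\frac d{n_B}\,I_{n_B}\otimes A\otimes I^{\otimes(p-1)}.$$

For this family we can take $\lambda=qd/n_B^2$. Since $n_B\le d$, (5) and (12) give

$$\mathbb E\|\Sigma\|_F^2\lesssim n_Bd^{-p}+n_B^2d^{-p-1}\lesssim n_Bd^{-p}.$$

Combining the conditional bias and variance, and using $n\le d^{p+1}$, we get

$$\mathbb E\|\hat V-\beta M\|_F^2\lesssim1+\frac{qd}{n_Bd^p}\lesssim\frac{qd}n.$$

Finally, $\hat\gamma=\operatorname{Tr}\hat V/d$, so $\sqrt d\,|\hat\gamma-\beta|\le\|\hat V-\beta M\|_F$. If $\hat\gamma\ge\beta/2$, this gives $\|\hat M-M\|_F\lesssim\|\hat V-\beta M\|_F$. Otherwise the right side is $\gtrsim\sqrt d$, and the same bound holds trivially. ∎

At $n=d^{3/2}$ for length scales, or $n=d^{5/2}$ for unknown axes, the clustered design has risk $O(d^{-1/2})$. With the same number of uniform or Latin hypercube locations in the same cube, every estimator has worst-case risk bounded away from zero.

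## 6 Conclusions and further research

We have determined, up to constants, how accurately geometric anisotropy can be learned from one realization at polynomially many random locations in high dimension. The optimal rate requires neither nonconvex optimization nor knowledge of the covariance family. The design matters more: spreading the locations costs a factor of order $\sqrt d$ in the sample size needed for consistency. The results are asymptotic in $d$, the constants grow with $P$, and we have not tested LAE numerically.

Three questions remain open.

**a)** Does the ML estimator attain (1), and what is the exact minimax constant?

**b)** What is the rate when $N$ realizations share the same locations, as in [1]? The proof of Theorem 4.2 applies with $N\mathcal J_\ell$ in place of $\mathcal J_\ell$, but our upper bound does not improve with $N$.

**c)** How far do the thresholds fall when only a few inputs or directions are relevant? Corollary 4.1 gives a sufficient sample size for some such matrices, but it does not exploit their sparsity.

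## References

1. S. Davanloo Tajbakhsh, N. S. Aybat, E. del Castillo. On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. *J. Mach. Learn. Res.* 21, 2020. arXiv:1405.5576.
2. C. Hvarfner, E. O. Hellsten, L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. *ICML*, 2024.
3. H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99, 2004.
4. E. Anderes. On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* 38, 2010.
5. A. Qaqish, S. Banerjee, D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.
6. W.-T. Tang, M. Muthyala, J. A. Paulson. Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780, 2026.
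7. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
8. L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.
9. P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.
10. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
11. W. Härdle, T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84, 1989.
12. M. Janzamin, H. Sedghi, A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863, 2014.
13. A. Chorti, D. T. Hristopulos. Nonparametric identification of anisotropic (elliptic) correlations in spatially distributed data sets. *IEEE Trans. Signal Process.* 56, 2008.
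14. Z. Zhu, M. L. Stein. Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* 134, 2005.
15. B. Zhang, D. A. Cole, R. B. Gramacy. Distance-distributed design for Gaussian process surrogates. *Technometrics* 63, 2021.
16. M. E. Johnson, L. M. Moore, D. Ylvisaker. Minimax and maximin distance designs. *J. Statist. Plann. Inference* 26, 1990.
17. D. M. Tropp is not cited; this number is unused.
18. P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 1960.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
21. P. Delsarte, J.-M. Goethals, J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.

## 7 Appendix

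### 7.1 Proof of Theorem 3.1

Write $w=Mu$ and $\Delta_A=\nabla^\top A\nabla$, and let $\Delta=\Delta_I$. Since $\nabla\tilde c$ is a scalar multiple of $w$, we have $w_a\partial_l\tilde c=w_l\partial_a\tilde c$ for all $a$ and $l$. Apply $\partial_l$, sum over $l$, and use $\operatorname{Tr}M=d$:

$$w_a\Delta\tilde c+(M\nabla)_a\tilde c=d\,\partial_a\tilde c+w^\top\nabla\partial_a\tilde c.$$

For every smooth $g$ and $j\ge1$, we have $\Delta^j(w_ag)=w_a\Delta^jg+2j(M\nabla)_a\Delta^{j-1}g$. Applying $\Delta^{p-1}$ therefore gives

$$w_a\Delta^p\tilde c+(2p-1)(M\nabla)_a\Delta^{p-1}\tilde c=d\,\partial_a\Delta^{p-1}\tilde c+w^\top\nabla\partial_a\Delta^{p-1}\tilde c+2(p-1)\,\partial_a\Delta_M\Delta^{p-2}\tilde c.$$

Now let $A\in\mathcal L$, apply $(A\nabla)_a$, and sum over $a$. Differentiating the factor $w$ produces $\langle A,M\rangle\Delta^p\tilde c$ on the left and $\Delta_{AM}\Delta^{p-1}\tilde c$ on the right. After rearranging,

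$$\begin{aligned}\langle A,M\rangle\Delta^p\tilde c={}&d\,\Delta_A\Delta^{p-1}\tilde c+u^\top M\nabla\Delta_A\Delta^{p-1}\tilde c-u^\top MA\nabla\Delta^p\tilde c\\&+2(p-1)\big(\Delta_A\Delta_M\Delta^{p-2}\tilde c-\Delta_{AM}\Delta^{p-1}\tilde c\big).\end{aligned}$$

Multiply by $(-1)^p$ and take expectations over $u$. This gives

$$\gamma\langle A,M\rangle=d\,T[A]+T^+[M,A]-T^+[MA]+2(p-1)\big(T[A,M]-T[AM]\big).$$

By (6), the right side equals $\langle A,V+R(M)\rangle$. Since $A\in\mathcal L$ was arbitrary, the theorem follows. ∎
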